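# Tight Bound on Lookahead for Online Maximum Satisfiability and Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that, like Johnson's, fix the variables of a formula one at a time in a prescribed order, but may first read all clauses within distance $r$ of the current variable. The algorithms are randomized and have unlimited time and memory. The formula and the order are chosen in advance by an adversary. We show that on formulas with $n$ variables, the lookahead needed for any fixed performance ratio strictly between $3/4$ and $1$ is $\Theta(2^{\log^* n})$. Moreover, we determine the best ratio on both sides of this threshold for every maximum constraint satisfaction problem with finitely many predicates over a finite domain. If $r\to\infty$ and $r=o(2^{\log^* n})$, the best ratio tends to the integrality ratio of the basic linear programming relaxation. If $r=\omega(2^{\log^* n})$, it tends to $1$. The lower bound on lookahead holds even with unit weights and a bounded number of occurrences per variable.

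## 1. INTRODUCTION

The Maximum Satisfiability problem (MAX-SAT) asks for a truth assignment that satisfies clauses of the largest total weight. Its oldest approximation algorithm, due to Johnson [12], takes the variables in the given order and fixes each one after reading only the clauses that contain it. Chen, Friesen, and Zheng [5] proved that its performance ratio is exactly $2/3$. They also found no gain in certain biased variants that consult the unit clauses of neighboring variables. They named the prescribed order as one cause of the loss, and asked whether a simple modification could do better.

Later work has settled the case in which only the clauses of the current variable are read. Deterministic algorithms of this kind cannot exceed $2/3$ (see [15, 21]). Poloczek and Schnitger [17] reached $3/4$ by randomization; see also [18]. Poloczek [16] showed that $3/4$ is optimal when the signs of the other literals in a clause are hidden, and Lalani [14] recently showed that it is optimal with full clause information. By comparison, a polynomial-time algorithm that sees the entire formula can achieve $5/6$ [7].

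In this paper we determine how far an algorithm must look in order to overcome a prescribed order. An algorithm has *lookahead* $r$ if, before fixing a variable, it reads every clause that contains a variable at distance at most $r$ from it. Johnson's Algorithm has lookahead $0$, and the biased variants in [5] have lookahead $1$. We allow randomization and unlimited time and memory, and the adversary does not see the random choices. We prove that for every $\varepsilon>0$ there are constants $c,C>0$ with the following properties for all large $n$. With lookahead at most $c\,2^{\log^* n}$, no algorithm has ratio above $3/4+\varepsilon$. With lookahead $C\,2^{\log^* n}$, some algorithm has ratio $1-\varepsilon$.

The result is of interest on several grounds.

- It is not special to clauses. It holds for every finite set of predicates, with $3/4$ replaced by the integrality ratio of the basic linear program, and constant lookahead comes within $\varepsilon$ of that ratio. For MAX-CUT, for instance, the best ratio moves from $1/2$ to $1$ at lookahead $\Theta(2^{\log^* n})$.

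- The basic linear program is known to govern constant-time algorithms [22] and Sherali–Adams relaxations [8], which have only a local grasp of the instance. An online algorithm remembers all it has seen and eventually knows the whole instance. We know of no earlier bound that ties such algorithms to the linear program for general predicates, even when $r=0$.

- The model is the randomized online-LOCAL model [1, 2] applied to constraint satisfaction. The result gives natural problems whose locality in that model is unbounded, yet smaller than every fixed iterate of the logarithm.

- The positive result has a polynomial-time version. With lookahead $O(2^{\log^* n})$, it gives ratio $0.8$ for MAX-SAT and $0.878$ for MAX-CUT.

The main difficulty in the lower bound is that an algorithm with unlimited time may recover a planted solution from an early part of the input and follow it from then on. We therefore plant a great many solutions, as the coordinates of a long code in the manner of [11, 19], and let most of the surviving ones expire at each stage. One survives to the end, but the algorithm cannot tell which. To profit from the others, adjacent variables must agree on a stage whose solutions they will follow. Conversely, if adjacent variables can agree on a suitable moment in the past, they can all copy an optimal assignment for what was visible at that moment. Both bounds thus reduce to the same problem of choosing a time consistently.

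That problem has a close relative in differential privacy, from which we borrow two ideas. The recursion in Lemma 3.1 is adapted from Beimel, Nissim, and Stemmer [3]. The construction in Lemma 3.2 follows the random-prefix method of Bun, Nissim, Stemmer, and Vadhan [4] and its development by Cohen, Lyu, Nelson, Sarlós, and Stemmer [6], who identified $2^{\log^* n}$, up to lower-order factors, as the cost of private quasi-concave optimization. We need different statements and prove them in full. Our contribution lies in the two reductions that connect this problem with online optimization.

Section 2 defines the model. Section 3 proves three lemmas, from which Section 4 derives the two bounds. The Appendix treats constant lookahead.

## 2. PRELIMINARY

Write $[n]=\{1,\dots,n\}$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(s+1)=2^{\mathrm{tow}(s)}$. Then $\log^* n$ is the least $s$ with $\mathrm{tow}(s)\ge n$.

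Let $D$ be a set of $q\ge2$ values. A *language* $\Gamma$ is a set of predicates $P:D^j\to\{0,1\}$ of positive arities, none identically zero. An *instance* $\phi$ is a finite list of constraints. Each constraint $C$ applies a predicate $P_C\in\Gamma$ to distinct variables and has a weight $w_C>0$. Repeated constraints are allowed. We denote by $w(\phi,\sigma)$ the weight satisfied by an assignment $\sigma$, by $\mathrm{opt}(\phi)$ its maximum, and by $W(\phi)$ the total weight. MAX-SAT is the case in which $\Gamma$ consists of all clauses. A uniformly random assignment shows that $\mathrm{opt}(\phi)\ge q^{-k}W(\phi)$ when all arities are at most $k$, and that $\mathrm{opt}(\phi)\ge W(\phi)/2$ for MAX-SAT.

A solution of the *basic linear program* consists of a distribution $\mu_v$ on $D$ for each variable $v$ and, for each constraint $C$, a distribution $\mu_C$ on assignments to its variables whose marginals are the $\mu_v$. The maximum of $\sum_C w_C\,\mathbb E_{\mu_C}P_C$ is denoted by $\mathrm{lp}(\phi)$. The *integrality ratio* is

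$$\alpha(\Gamma)=\inf_\phi\ \mathrm{opt}(\phi)/\mathrm{lp}(\phi).$$

It equals $3/4$ for MAX-SAT [9] and $1/2$ for MAX-CUT.

Two variables are *adjacent* if they occur in a common constraint. Distances refer to this graph.

**Definition.** An *algorithm with lookahead $r$* is given an upper bound $n$ on the number of variables. The instance and an order of its variables are fixed in advance. At time $t$ the $t$th variable $v$ arrives. The algorithm is shown the predicate, the variables, and the weight of every constraint that contains a variable at distance at most $r$ from $v$. It must then fix the value of $v$. It may use random bits and any amount of time and memory. It has *performance ratio* $\rho$ if the expected weight of its assignment is at least $\rho\cdot\mathrm{opt}(\phi)$ for every instance with at most $n$ variables and every order. The supremum of the achievable ratios is denoted by $\rho(\Gamma,n,r)$.

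The following notion records how the arrivals approach a variable.

**Definition.** A *profile* of length $\ell$ over a finite ordered set is a sequence $x=(x_1\le\dots\le x_\ell)$ of its elements. Its *window* is the interval $[x_1,x_\ell]$. Two profiles $x,y$ *interlace* if

$$x_j\le y_{j+1}\quad\text{and}\quad y_j\le x_{j+1}\qquad(1\le j<\ell).$$

This is essentially the adjacency relation of Kalton's interlacing graphs [13]. For a variable $v$ and $1\le j\le \ell$, put

$$x_j(v)=\text{the earliest arrival time of a variable at distance at most }\ell-j\text{ from }v. \tag{1}$$

Then $x(v)$ is a profile, and $x_\ell(v)$ is the arrival time of $v$. By the triangle inequality, adjacent variables have interlacing profiles.

## 3. THE MAIN LEMMAS

The first lemma says that long interlacing profiles can agree on a time in their windows.

**Lemma 3.1.** *For every $n$ and $0<\eta\le1$ there are a length $\ell\le 76\cdot2^{\log^* n}/\eta$ and a random map $\delta$ that sends each profile of length $\ell$ over $[n]$ to a point of its window, with the following property. On any fixed family of pairwise interlacing profiles, $\delta$ is constant with probability at least $1-\eta$.*

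*Proof.* For a profile $x$ of even length $\ell$, consider the nested intervals

$$J_j(x)=[x_j,\ x_{\ell+1-j}],\qquad 1\le j\le \ell/2 .$$

The *score* of a point in $x$ is the number of these intervals that contain it. If $x$ and $y$ interlace, then

$$J_{j+1}(y)\subseteq J_j(x)\quad (j<\ell/2),\qquad J_{\ell/2}(x)\cap J_{\ell/2}(y)\ne\varnothing. \tag{2}$$

In particular, the scores of a point in $x$ and in $y$ differ by at most $1$.

Set $n_0=3$ and $n_i=2^{n_{i-1}-1}$. Set also

$$c_i=\lceil(9/\eta)(3/2)^i\rceil,\qquad \ell_{-1}=0,\qquad \ell_i=2(\ell_{i-1}+c_i).$$

We construct by induction a map $\delta_i$ for profiles of length $\ell_i$ over an ordered set of size $n_i$, with failure probability at most $\sum_{j\le i}3/c_j$.

The map $\delta_i$ first forms a list of at most three candidates, one of which has score at least $c_i$. It returns the first candidate whose score is at least $\theta_i$. Here $\theta_i$ is uniform in $[c_i]$, independent of the earlier thresholds, and common to all profiles. The returned point has positive score, so it lies in the window.

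Suppose that all profiles in a pairwise interlacing family have the same list. The scores of one candidate in these profiles lie in a set $\{a,a+1\}$, so the profiles disagree about it only if $\theta_i=a+1$. They therefore return the same point with probability at least $1-3/c_i$. It remains to construct the lists.

For $i=0$, list all three points. The point $x_{c_0}$ has score $c_0$.

For $i\ge1$, regard the points as the leaves of a complete binary tree whose depths range over $\{0,\dots,n_{i-1}-1\}$. For $1\le j\le\ell_{i-1}$, let $a_j$ be the deepest node whose leaves include $J_{c_i+j}(x)$, and let $h_j(x)$ be its depth. Then $h(x)$ is a profile over a set of size $n_{i-1}$. By (2), $h(x)$ and $h(y)$ interlace whenever $x$ and $y$ do. Let $a$ be the node at depth $\delta_{i-1}(h(x))$ on the path from $a_1$ to $a_{\ell_{i-1}}$. The candidates are the first leaf of $a$, the last leaf of $a$, and, if $a$ is not a leaf, the last leaf of its left child.

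One of the candidates lies in $J=J_{c_i+1}(x)$, and so has score greater than $c_i$. Indeed, if $a=a_1$, then either $J$ is the single leaf $a$, or $J$ meets both children of $a$ and contains the third candidate. If $a\neq a_1$, then $J$ contains a leaf of $a$ and a leaf outside $a$, so it contains one of the first two candidates.

The leaves of $a$ include $J_{\ell_i/2}(x)$. By the second part of (2), interlacing profiles that select the same depth select the same node, and hence the same list. This completes the induction.

An easy induction gives $n_i\ge\mathrm{tow}(i)+2$, so we may take $\delta=\delta_s$ with $s=\log^* n$. The failure probability is at most $(\eta/3)\sum_i(2/3)^i=\eta$, and

$$\ell_s=\sum_{i=0}^s2^{s-i+1}c_i\le 2^{s+1}(36/\eta+2)\le76\cdot2^s/\eta.\qquad\blacksquare$$

The second lemma says that short profiles cannot agree even occasionally. A *mass function* on a finite set is a nonnegative function whose sum is at most $1$. The *affinity* of two mass functions is

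$$A(\omega,\omega')=\sum_t\sqrt{\omega(t)\,\omega'(t)} .$$

By the Cauchy–Schwarz inequality, a set of points on which one of the two functions has total mass $\gamma$ contributes at most $\sqrt\gamma$ to this sum.

Fix integers $m\ge1$ and $B\ge2$, and define

$$T_0=m,\qquad T_{s+1}=(4^{s+2}B)^{T_s}. \tag{3}$$

**Lemma 3.2.** *For every $s\ge0$ there is a random tuple $(x^1,\dots,x^m)$ of pairwise interlacing profiles of length $2^s$ over $[T_s]$ with the following property. Suppose that for each $v\in[m]$ and each profile $x$ we are given a mass function $\omega_{v,x}$ that vanishes outside the window of $x$. Then for all $u\ne v$,*

$$\mathbb E\,A(\omega_{u,x^u},\,\omega_{v,x^v})\le(1-2^{-s})/\sqrt B .$$

*Proof.* We use induction on $s$. For $s=0$ take $x^v=(v)$. Profiles of length $1$ always interlace, and these windows are disjoint.

Suppose that the tuple has been constructed for $s$. Write $\ell=2^s$, $T=T_s$, and $b=4^{s+2}B$. Identify $[T_{s+1}]$ with the set of strings $[b]^T$ in lexicographic order. Draw a uniform string $\zeta$, independently of the tuple. For $h\in[T]$, let $L_h$ and $U_h$ be the first and the last string that agree with $\zeta$ in the first $h$ symbols. Thus

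$$L_1\le\dots\le L_T=\zeta=U_T\le\dots\le U_1 .$$

To a profile $x$ of length $\ell$ over $[T]$ we associate the profile

$$x[\zeta]=(L_{x_1},\dots,L_{x_\ell},\,U_{x_\ell},\dots,U_{x_1})$$

of length $2\ell$. If $x$ and $y$ interlace, then

$$L_{x_j}\le L_{y_{j+1}},\qquad L_{x_\ell}\le U_{y_\ell},\qquad U_{x_{j+1}}\le U_{y_j},$$

and likewise with $x$ and $y$ exchanged. Hence $x[\zeta]$ and $y[\zeta]$ interlace. The new tuple is $(x^1[\zeta],\dots,x^m[\zeta])$.

Let mass functions $\omega$ be given for the profiles of length $2\ell$. Write $\lambda(t,\zeta)$ for the length of the longest common prefix of the strings $t$ and $\zeta$. Define mass functions on $\{0,\dots,T\}$ by

$$\omega'_{v,x}(h)=\mathbb E_\zeta\sum_{t:\ \lambda(t,\zeta)=h}\omega_{v,x[\zeta]}(t).$$

Applying the Cauchy–Schwarz inequality separately for each $h$, we get

$$\mathbb E_\zeta\,A(\omega_{u,x[\zeta]},\,\omega_{v,y[\zeta]})\le A(\omega'_{u,x},\,\omega'_{v,y}). \tag{4}$$

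The window of $x[\zeta]$ consists of the strings $t$ with $\lambda(t,\zeta)\ge x_1$. Therefore $\omega'_{v,x}(h)=0$ for $h<x_1$. Moreover, $x[\zeta]$ depends only on the first $x_\ell$ symbols of $\zeta$. Given these symbols, any fixed $t$ has $\lambda(t,\zeta)>x_\ell$ with probability at most $1/b$. Thus $\omega'_{v,x}$ has mass at most $1/b$ outside the window of $x$.

Let $\omega''_{v,x}$ be its restriction to that window. The right side of (4) is at most $A(\omega''_{u,x},\omega''_{v,y})+2/\sqrt b$. Now average over $(x,y)=(x^u,x^v)$ and apply the inductive hypothesis to $\omega''$. Since $2/\sqrt b=2^{-s-1}/\sqrt B$, the bound for $s+1$ follows. ∎

We next build constraints on these profiles. Fix an instance $\psi$ on the variables $[m]$, with total weight $1$ and arities at most $k$. Fix an optimal solution $(\mu_v,\mu_C)$ of its basic linear program. Let $\ell=2^s$, $T=T_s$, and $R=B^T$.

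Draw a random chain $S$ of sets

$$[R]=S_0\supset S_1\supset\dots\supset S_T\supset S_{T+1}=\varnothing ,$$

where, for $1\le t\le T$, the set $S_t$ is a uniform subset of $S_{t-1}$ of size $|S_{t-1}|/B$. In particular, $S_T$ has one element.

A *block* is a pair $a=(v,x)$, where $v\in[m]$ and $x$ is a profile of length $\ell$ over $[T]$. Its *stage* is $x_\ell$. The block contains one variable $(a,z)$ for each $z\in D^R$. Given $S$, a random constraint on these variables is generated as in Fig. 1.

> **Random Constraint.**
>
> 1. Draw a constraint $C=P(v_1,\dots,v_j)$ of $\psi$ with probability $w_C$.
> 2. Independently draw $(x^1,\dots,x^m)$ from Lemma 3.2. Let $a_i=(v_i,x^{v_i})$ and $\tau=\max_{i\le j}x^{v_i}_1$.
> 3. Independently for each $e\in[R]$, draw $(z_1(e),\dots,z_j(e))$ from $\mu_C$ if $e\in S_\tau$, and from $\mu_{v_1}\times\dots\times\mu_{v_j}$ otherwise.
> 4. Output $P((a_1,z_1),\dots,(a_j,z_j))$.

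**FIG. 1.** The random constraint. We call $\tau$ its *date*.

If $S_T=\{e^*\}$, then the assignment $(a,z)\mapsto z(e^*)$ satisfies the random constraint with probability $\mathrm{lp}(\psi)$. We call it the *planted assignment*.

A *fractional assignment* $g$ gives each variable $(a,z)$ a distribution $g_a(z)$ on $D$. Let $\mathrm{val}_S(g)$ be the probability that the random constraint is satisfied when its variables take independent values from these distributions. We allow $g$ to depend on $S$. We call it *adapted* if, for each block $a$ of stage $t$, the function $g_a$ is determined by $S_0,\dots,S_t$.

**Lemma 3.3.** *Every adapted fractional assignment satisfies*

$$\mathbb E_S\,\mathrm{val}_S(g)\le\mathrm{opt}(\psi)+2k^2q^k/\sqrt B .$$

*Proof.* First fix $S$. For a block $a=(v,x)$, give $D^R$ the product measure $\mu_v^R$. Let $g_{a,d}(z)$ be the probability of the value $d$ under $g_a(z)$. Let $g^t_{a,d}$ be the conditional expectation of $g_{a,d}$ given the coordinates in $S_t$. The constants $p_a(d)=g^{T+1}_{a,d}$ form a distribution $p_a$ on $D$. Define

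$$\omega_a(t)=\sum_{d\in D}\big\|g^t_{a,d}-g^{t+1}_{a,d}\big\|_2^2,\qquad 0\le t\le T .$$

Differences belonging to distinct $t$ are orthogonal, and $\sum_d\|g_{a,d}\|_2^2\le1$. Hence $\omega_a$ is a mass function.

Now also fix the outcome of steps 1 and 2 in Fig. 1, together with values $d_1,\dots,d_j$. Abbreviate $f_i=g_{a_i,d_i}(z_i)$ and $f_i^t=g^t_{a_i,d_i}(z_i)$. Outside $S_\tau$ the vectors $z_1,\dots,z_j$ are independent, so

$$\mathbb E\prod_i f_i=\mathbb E\prod_i f_i^\tau .$$

For $\tau\le t\le T$, put $\xi_i=f_i^t-f_i^{t+1}$. Taylor's formula for the product function on $[0,1]^j$ gives

$$\prod_i f_i^t\le\prod_i f_i^{t+1}+\sum_i\xi_i\prod_{i'\ne i}f_{i'}^{t+1}+\sum_{i<i'}|\xi_i\xi_{i'}| .$$

Condition on the coordinates in $S_{t+1}$ of all of $z_1,\dots,z_j$. This fixes every $f_{i'}^{t+1}$ and leaves each $\xi_i$ with mean zero. The middle sum therefore has expectation zero. Also,

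$$\mathbb E|\xi_i\xi_{i'}|\le\sqrt{\omega_{a_i}(t)\,\omega_{a_{i'}}(t)}.$$

Sum over $t$, and then over the at most $q^k$ tuples $(d_1,\dots,d_j)$ that satisfy $P$. The constraint is satisfied with probability at most

$$\mathbb E_{d_i\sim p_{a_i}}P(d_1,\dots,d_j)+q^k\sum_{i<i'}\ \sum_{t=\tau}^T\sqrt{\omega_{a_i}(t)\,\omega_{a_{i'}}(t)}, \tag{5}$$

where the $d_i$ in the first term are independent.

For a fixed tuple $(x^1,\dots,x^m)$, the average of the first term over $C$ is the expected weight of a random assignment to $\psi$, in which $v$ has distribution $p_{(v,x^v)}$. This is at most $\mathrm{opt}(\psi)$.

For the second term, let $\tilde\omega_a$ be the restriction of $\omega_a$ to the window of the profile of $a$. Let $\gamma_a$ be the mass of $\omega_a$ at points beyond the stage of $a$. The date $\tau$ is at least the first entry of each profile involved. Thus the inner sum in (5) is at most

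$$A(\tilde\omega_{a_i},\tilde\omega_{a_{i'}})+\sqrt{\gamma_{a_i}}+\sqrt{\gamma_{a_{i'}}}. \tag{6}$$

For fixed $S$ and $C$, Lemma 3.2 bounds the average of the first term of (6) by $1/\sqrt B$.

Finally, we show that $\mathbb E_S\gamma_a\le1/B$ for each block $a$. Let $t$ be its stage, so that

$$\gamma_a=\sum_d\|g^{t+1}_{a,d}-p_a(d)\|_2^2 .$$

This is zero if $t=T$. Otherwise condition on $S_0,\dots,S_t$, which fixes $g_a$. We may generate $S_{t+1}$ by splitting $S_t$ at random into $B$ equal parts and choosing one part uniformly. The spaces of mean-zero functions of the different parts are mutually orthogonal, and $g^{t+1}_{a,d}-p_a(d)$ is the projection of $g_{a,d}$ on the space of the chosen part. Bessel's inequality gives $\mathbb E\gamma_a\le\sum_d\|g_{a,d}\|_2^2/B\le1/B$.

Consequently (6) has expectation at most $3/\sqrt B$. There are at most $k^2/2$ pairs $i<i'$, and the lemma follows. ∎

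## 4. TIGHT BOUND ON LOOKAHEAD

We first turn an arbitrary gap of the linear program into a gap for online algorithms.

**Theorem 4.1.** *Let $\psi$ be an instance of total weight $1$, and let $\eta>0$. There are constants $c>0$ and $\Delta$ such that, for every sufficiently large $n$, there are an integer $M\ge1$ and a random ordered instance $\phi$ with the following properties.*

1. *The instance $\phi$ uses only predicates of $\psi$. It has at most $n$ variables and at most $M$ constraints, all of weight $1$. Each variable occurs in at most $\Delta$ constraints.*
2. *$\mathbb E\,W(\phi)\ge(1-\eta)M$ and $\mathbb E\,\mathrm{opt}(\phi)\ge(\mathrm{lp}(\psi)-\eta)M$.*
3. *Every algorithm with lookahead $r\le c\,2^{\log^* n}$ satisfies expected weight at most $(\mathrm{opt}(\psi)+3\eta)M$.*

*Proof.* Choose $B$ so that $2k^2q^k/\sqrt B\le\eta$. Choose an integer $\Lambda$ so that

$$2q^{(k+1)N}e^{-2\eta^2\Lambda N}\le\eta\qquad\text{for all }N\ge1, \tag{7}$$

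and let $\Delta=\lceil k\Lambda/\eta\rceil$. Carry out the construction of Section 3 with a value of $s$ to be chosen below. Let $N\le mT^\ell q^R$ be the number of its variables.

*The instance.* Let $\pi_u$ be the probability that the random constraint contains the variable $u$. It does not depend on $S$, because each $z_i$ in Fig. 1 has distribution $\mu_{v_i}^R$. Replace $u$ by $\lfloor N\pi_u\rfloor+1$ copies. As $\sum_u\pi_u\le k$, there are at most $(k+1)N$ copies. They are the variables of $\phi$. They arrive in order of stage, with ties broken in a fixed way.

Given $S$, draw $M=\Lambda N$ independent random constraints. In each, replace every variable by a uniformly chosen copy. Call the resulting list $\phi_0$. Obtain $\phi$ by deleting every constraint that contains a copy occurring more than $\Delta$ times in $\phi_0$.

Given $S$ and one of the draws, each copy in that draw occurs in at most $\Lambda$ other draws in expectation. By Markov's inequality, the draw is deleted with probability at most $k\Lambda/\Delta\le\eta$. This bounds $\mathbb E\,W(\phi)$, and the planted assignment gives the rest of property 2.

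*What the algorithm knows.* Each draw can be generated from a seed that is independent of $S$. The seed determines the date $\tau$, and the seed and $S_\tau$ together determine the constraint. Fix all the seeds and the random bits of the algorithm. The sublist of $\phi_0$ with dates at most $t$ is then determined by $S_0,\dots,S_t$.

Suppose that $r\le\ell-3$, and let a copy $u$ with profile $x$ arrive. Copies adjacent in $\phi_0$ have interlacing profiles. Hence a copy with profile $y$ at distance $j\le\ell-1$ from $u$ in $\phi_0$ satisfies

$$y_1\le x_{j+1}\le x_\ell. \tag{8}$$

What is shown to the algorithm on this arrival is determined by the constraints of $\phi_0$ that contain a copy within distance $r+1$ of $u$. The extra unit of distance accounts for the deletions. Every copy in such a constraint is within distance $r+2\le\ell-1$ of $u$. By (8), the constraint has date at most $x_\ell$.

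A breadth-first search from $u$ in the sublist with dates at most $x_\ell$ therefore finds all these constraints. Earlier arrivals have no larger stage. So the value given to $u$ is determined by $S_0,\dots,S_{x_\ell}$.

*What the algorithm achieves.* Let $g_a(z)$ be the distribution of the values that the algorithm gives to the copies of $(a,z)$. We have shown that $g$ is adapted. By Lemma 3.3, $\mathbb E_S\,\mathrm{val}_S(g)\le\mathrm{opt}(\psi)+\eta$. The same bound holds after averaging over the seeds and the random bits.

The number $\mathrm{val}_S(g)$ is the probability that the algorithm's assignment satisfies a fresh draw. Given $S$, apply Hoeffding's inequality and a union bound over all assignments to the copies. By (7), with probability at least $1-\eta$, every assignment satisfies a fraction of $\phi_0$ that is within $\eta$ of its probability of satisfying a fresh draw. Thus the algorithm satisfies at most $(\mathrm{opt}(\psi)+3\eta)M$ constraints in expectation.

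*The number of variables.* By (3), $T_i\ge2^i$ and $\log_2T_{i+1}\le\beta T_i^2$, where $\beta=6+\log_2B$. The numbers $Y_i=4\beta T_i^2$ therefore satisfy $Y_{i+1}\le2^{Y_i}$, so $\log^*T_s\le s+O(1)$. Since $N\le mT^Tq^{B^T}$, there is a constant $s_0$, depending only on $\psi$ and $\eta$, such that

$$(k+1)N\le\mathrm{tow}(s+s_0-1)\qquad\text{for all }s.$$

Take $s=\log^*n-s_0$ and $c=2^{-s_0-1}$. Then $\phi$ has at most $n$ variables. For large $n$ we have $s\ge3$, so $r\le c\,2^{\log^*n}$ implies $r\le\ell/2\le\ell-3$, as required. ∎

The matching algorithm is given in Fig. 2.

> **Lookahead Algorithm.**
>
> 1. Take $\ell$ and the random map $\delta$ from Lemma 3.1. Use lookahead $\ell-1$.
> 2. When the variable $v$ arrives at time $t$:
>    - let $\phi_t$ consist of all constraints shown so far;
>    - compute and store an optimal assignment $\sigma_t$ of $\phi_t$, with a default value for variables outside $\phi_t$;
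>    - compute the profile $x(v)$ defined in (1), and let $t'=\delta(x(v))$;
>    - give $v$ the value $\sigma_{t'}(v)$.

**FIG. 2.** The Lookahead Algorithm.

**Theorem 4.2.** *Let $0<\eta\le1$. The Lookahead Algorithm has lookahead less than $76\cdot2^{\log^*n}/\eta$. On every instance $\phi$ with at most $n$ variables and arities at most $k$, and for every order, the expected weight of its assignment is at least*

$$\mathrm{opt}(\phi)-(k+1)\,\eta\,W(\phi).$$

*Proof.* When $v$ arrives, the algorithm knows the balls in (1). Each contains $v$, so its earliest variable has already arrived. Hence $x(v)$ can be computed. Also $t'\le x_\ell(v)=t$, so $\sigma_{t'}$ is available.

Let $K_t$ be the set of variables $v$ with $\delta(x(v))=t$. If $v\in K_t$, then $x_1(v)\le t$, so a variable within distance $\ell-1$ of $v$ has arrived by time $t$. Thus every constraint that meets $K_t$ belongs to $\phi_t$.

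Let $I_t$ consist of the constraints with all their variables in $K_t$. Let $E_t$ consist of those with some, but not all, of their variables in $K_t$. Let $\sigma^*$ be optimal for $\phi$. Changing $\sigma_t$ to agree with $\sigma^*$ on $K_t$ affects only $I_t$ and $E_t$, and it cannot improve $\sigma_t$ on $\phi_t$. Therefore

$$w(I_t,\sigma_t)\ge w(I_t,\sigma^*)-W(E_t). \tag{9}$$

Call a constraint *split* if it lies in no $I_t$, and let $Z$ be the total weight of the split constraints. A split constraint belongs to at most $k$ of the sets $E_t$. The output agrees with $\sigma_t$ on $K_t$. Summing (9), we find that its weight is at least

$$\sum_t w(I_t,\sigma^*)-kZ\ \ge\ \mathrm{opt}(\phi)-(k+1)Z .$$

The variables of a constraint have pairwise interlacing profiles, and these profiles do not depend on $\delta$. Lemma 3.1 gives $\mathbb EZ\le\eta W(\phi)$. ∎

**Corollary 4.3.** *Let $\Gamma$ be a finite language or the language of all clauses, and let $\varepsilon>0$. There are positive constants $r_0,c,C$ such that, for all sufficiently large $n$,*

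$$|\rho(\Gamma,n,r)-\alpha(\Gamma)|\le\varepsilon\qquad\text{if } r_0\le r\le c\,2^{\log^*n},$$

$$\rho(\Gamma,n,r)\ge1-\varepsilon\qquad\text{if } r\ge C\,2^{\log^*n}.$$

*In particular, the least lookahead that permits a fixed ratio strictly between $\alpha(\Gamma)$ and $1$ is $\Theta(2^{\log^*n})$. For* MAX-SAT, *where $\alpha(\Gamma)=3/4$, the condition $r\ge r_0$ is unnecessary.*

*Proof.* Choose $\psi$ of total weight $1$ with $\mathrm{opt}(\psi)/\mathrm{lp}(\psi)\le\alpha(\Gamma)+\varepsilon/2$. By Theorem 4.1, an algorithm with ratio $\rho$ and lookahead at most $c\,2^{\log^*n}$ satisfies

$$\rho\,(\mathrm{lp}(\psi)-\eta)\le\mathrm{opt}(\psi)+3\eta.$$

For small $\eta$ this gives $\rho\le\alpha(\Gamma)+\varepsilon$. The bound $\rho(\Gamma,n,r)\ge\alpha(\Gamma)-\varepsilon$ is Theorem A.1 for finite languages. For MAX-SAT, the randomized algorithm of [17] has ratio $3/4$ with lookahead $0$.

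For a finite language, the second assertion follows from Theorem 4.2 and $W(\phi)\le q^k\mathrm{opt}(\phi)$.

For MAX-SAT, let $0<\gamma\le1/2$ and $k=\lceil\gamma^{-1}\ln(1/\gamma)\rceil$. Run the Lookahead Algorithm, with $\eta=\gamma/(k+1)$, on the clauses of length at most $k$. Discarding the other clauses cannot shorten distances, so the necessary information is available. Flip each value independently with probability $\gamma$ before announcing it.

A satisfied short clause stays satisfied with probability at least $1-\gamma$. A long clause is satisfied with probability at least $1-(1-\gamma)^k\ge1-\gamma$. The expected weight is therefore at least

$$(1-\gamma)(\mathrm{opt}(\phi)-\gamma W(\phi))\ge(1-3\gamma)\,\mathrm{opt}(\phi).$$

Take $\gamma\le\varepsilon/3$. ∎

The only step of Fig. 2 that may need more than polynomial time is the computation of $\sigma_t$. For Boolean problems it can be replaced by semidefinite programming. Write the two values as $\pm1$. The *basic semidefinite program* adds unit vectors $y_0$ and $y_v$ to the basic linear program. It requires that, under each $\mu_C$, the value of $v$ have mean $\langle y_0,y_v\rangle$ and the product of the values of $u$ and $v$ have mean $\langle y_u,y_v\rangle$.

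**Corollary 4.4.** *Let $\Gamma$ be a finite Boolean language or the language of all clauses. Suppose that a randomized polynomial-time procedure rounds every solution of the basic semidefinite program so that each constraint $C$ is satisfied with probability at least $\beta\,\mathbb E_{\mu_C}P_C$. Then for every $\varepsilon>0$ there is a randomized polynomial-time algorithm with lookahead $O(2^{\log^*n})$ and ratio $\beta-\varepsilon$.*

*Proof.* Long clauses are treated as in Corollary 4.3, so assume that arities are bounded. Obtain $\sigma_t$ by rounding a solution for $\phi_t$ that is within $\eta W(\phi_t)/n$ of optimal.

This solution remains feasible if, for every $v\in K_t$, we set $y_v=\sigma^*(v)y_0$ and overwrite the value of $v$ by $\sigma^*(v)$ in every $\mu_C$. Hence its value on $I_t$ is at least the right side of (9) minus $\eta W(\phi)/n$. The sets $I_t$ do not depend on the random bits of the rounding, which preserves a fraction $\beta$ of this value in expectation. Now sum over $t$ as in Theorem 4.2 and take $\eta$ small. ∎

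The hypothesis holds for MAX-CUT with $\beta>0.8785$ [10]. For MAX-SAT it holds with $\beta=0.801$. Indeed, Deng [7, Theorem 1.1] satisfies each clause with probability at least $0.801$ times its value in a vector relaxation. The clause inequalities of that relaxation are linear in the inner products and valid for every assignment to the clause, so they hold for every $\mu_C$.

Two remarks conclude this section.

Chen, Friesen, and Zheng [5] proved that Johnson's Algorithm satisfies weight at least $(\mathrm{opt}+W)/3$, which favors highly unsatisfiable formulas. The corresponding randomized guarantee is $\mathrm{opt}/2+W/4$ [17, 18]. Theorem 4.1 shows that lookahead $o(2^{\log^*n})$ does not improve the latter anywhere in its range. Let $\psi$ consist of the four two-literal clauses on two variables, each of weight $\lambda/4$, and two contradicting unit clauses, each of weight $(1-\lambda)/2$. Then $\mathrm{lp}(\psi)=(1+\lambda)/2$ and $\mathrm{opt}(\psi)=\mathrm{lp}(\psi)/2+1/4$.

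Our bounds are asymptotic, and the hard instances are extremely large. They do not give the best ratio of a general language at a particular small lookahead such as $r=0$. The algorithm of Theorem 4.2 also relies on its random thresholds. Can a deterministic algorithm reach ratio $1-\varepsilon$ with lookahead $O(2^{\log^*n})$?

## APPENDIX

We show that constant lookahead suffices to approach the integrality ratio. Yoshida [22] proved a constant-time result of this kind for bounded-degree instances, using the rounding method of Raghavendra and Steurer [20]. We follow the same plan, and include a proof because we allow arbitrary degrees and weights.

**Theorem A.1.** *For every finite language $\Gamma$ and every $\varepsilon>0$ there is an $r$ such that $\rho(\Gamma,n,r)\ge\alpha(\Gamma)-\varepsilon$ for all $n$.*

*Proof.* Let $k$ be the largest arity, and write $\alpha=\alpha(\Gamma)$ and $W=W(\phi)$. Variables in no constraint may be ignored.

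For distributions $b_1,\dots,b_j$ on $D$, let $V_P(b_1,\dots,b_j)$ be the maximum of $\mathbb E_\mu P$ over all $\mu$ with these marginals. Coupling one coordinate at a time shows that $V_P$ is $1$-Lipschitz for the $\ell_1$ norm. Hence

$$V_P(b)=\max_\mu\Big(\mathbb E_\mu P-\sum_i\|b_i-\mu_i\|_1\Big),$$

where $\mu$ is now unrestricted and $\mu_i$ is its $i$th marginal. The right side is concave and $1$-Lipschitz on the whole real space. At each point, fix a supergradient; its entries lie in $[-1,1]$.

Let $F(b)=\sum_Cw_CV_{P_C}(b|_C)$. Its maximum over families of distributions $(b_v)$ is $\mathrm{lp}(\phi)$. Let $b^*$ attain it.

*Solving the linear program.* Let $d_v$ be the total weight of the constraints containing $v$. Start with every $b_v^0$ uniform. Let $G_v^t$ be the $v$-component of the supergradient of $F$ at $b^t$, divided by $d_v$. Then $\|G_v^t\|_2^2\le q$. Let $b_v^{t+1}$ be the Euclidean projection of $b_v^t+G_v^t/\sqrt r$ on the set of distributions. The average $\bar b_v$ of $b_v^0,\dots,b_v^{r-1}$ can be computed with lookahead $r$. We have

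$$\|b_v^{t+1}-b_v^*\|_2^2\le\|b_v^t-b_v^*\|_2^2-\frac2{\sqrt r}\langle G_v^t,\,b_v^*-b_v^t\rangle+\frac qr .$$

Summing over $t$ shows that the inner products average at most $(2+q)/(2\sqrt r)\le q/\sqrt r$. Multiply by $d_v$ and sum over $v$. By concavity and $\sum_vd_v\le kW$,

$$F(\bar b)\ge\mathrm{lp}(\phi)-kqW/\sqrt r. \tag{10}$$

*Rounding.* Let $0<\eta\le1$. Let $\mathcal G$ be a finite set of distributions on $D$ that is $\eta$-dense in the $\ell_1$ norm. A *pattern* is a predicate $P\in\Gamma$ together with a tuple $(b_1,\dots,b_j)\in\mathcal G^j$, where $j$ is its arity. Put $K=\lceil k^2/\eta\rceil$. A *rule* is a map $f$ from $\mathcal G$ to distributions on $D$ whose probabilities are multiples of $1/K$. Its *payoff* on a pattern is the probability that independent values drawn from $f(b_1),\dots,f(b_j)$ satisfy $P$.

Consider any distribution on patterns. Form an instance with $K$ variables of each type $b\in\mathcal G$, whose weighted constraints are obtained by drawing a pattern and applying its predicate to random distinct variables of the prescribed types. Its linear program has value at least $\mathbb EV_P(b)$. So some assignment has weight at least $\alpha\,\mathbb EV_P(b)$.

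Let $f(b)$ be the distribution of the values of this assignment on the variables of type $b$. Sampling with and without replacement differ with probability at most $k^2/K\le\eta$. Thus $f$ has average payoff at least $\alpha\,\mathbb EV_P(b)-\eta$. By the minimax theorem, there is a distribution on rules whose expected payoff on every pattern is at least $\alpha V_P(b)-\eta$.

The algorithm draws one rule $f$ from this distribution at the start. When $v$ arrives, it computes a point $\hat b_v\in\mathcal G$ nearest to $\bar b_v$ and draws the value of $v$ from $f(\hat b_v)$. By (10), the expected weight is at least

$$\alpha\,\mathrm{lp}(\phi)-\big(kq/\sqrt r+k\eta+\eta\big)W .$$

Since $W\le q^k\mathrm{opt}(\phi)$, small $\eta$ and large $r$ prove the theorem. ∎

## REFERENCES

1. A. Akbari, N. Eslami, H. Lievonen, D. Melnyk, J. Särkijärvi, and J. Suomela, Locality in online, dynamic, sequential, and distributed graph algorithms, *in* "Proc. 50th ICALP, 2023."
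2. A. Akbari *et al.*, Online locality meets distributed quantum computing, *in* "Proc. 57th ACM STOC, 2025."
3. A. Beimel, K. Nissim, and U. Stemmer, Private learning and sanitization: Pure vs. approximate differential privacy, *Theory Comput.* **12** (2016), 1–61.
4. M. Bun, K. Nissim, U. Stemmer, and S. Vadhan, Differentially private release and learning of threshold functions, *in* "Proc. 56th IEEE FOCS, 2015."
5. J. Chen, D. K. Friesen, and H. Zheng, Tight bound on Johnson's algorithm for maximum satisfiability, *J. Comput. System Sci.* **58** (1999), 622–640.
6. E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer, Optimal differentially private learning of thresholds and quasi-concave optimization, *in* "Proc. 55th ACM STOC, 2023."
7. B. Deng, A 5/6-approximation algorithm for general weighted MAX-SAT, arXiv:2612.14603, 2026.
8. M. Ghosh and M. Tulsiani, From weak to strong LP gaps for all CSPs, *in* "Proc. 32nd Computational Complexity Conference, 2017."
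9. M. X. Goemans and D. P. Williamson, New 3/4-approximation algorithms for the maximum satisfiability problem, *SIAM J. Discrete Math.* **7** (1994), 656–666.
10. M. X. Goemans and D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *J. ACM* **42** (1995), 1115–1145.
11. J. Håstad, Some optimal inapproximability results, *J. ACM* **48** (2001), 798–859.
12. D. S. Johnson, Approximation algorithms for combinatorial problems, *J. Comput. System Sci.* **9** (1974), 256–278.
13. N. J. Kalton, Coarse and uniform embeddings into reflexive spaces, *Quart. J. Math.* **58** (2007), 393–414.
14. A. K. Lalani, Randomized online MAX-SAT cannot beat 3/4 even with full clause information, arXiv:2612.03234, 2026.
15. N. Pena and A. Borodin, On the limitations of deterministic de-randomizations for online bipartite matching and max-sat, arXiv:1608.03182, 2016.
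16. M. Poloczek, Bounds on greedy algorithms for MAX SAT, *in* "Proc. 19th European Symposium on Algorithms, 2011."
17. M. Poloczek and G. Schnitger, Randomized variants of Johnson's algorithm for MAX SAT, *in* "Proc. 22nd ACM–SIAM SODA, 2011."
18. M. Poloczek, G. Schnitger, D. P. Williamson, and A. van Zuylen, Greedy algorithms for the maximum satisfiability problem: Simple algorithms and inapproximability bounds, *SIAM J. Comput.* **46** (2017), 1029–1061.
19. P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, *in* "Proc. 40th ACM STOC, 2008."
20. P. Raghavendra and D. Steurer, How to round any CSP, *in* "Proc. 50th IEEE FOCS, 2009."
21. M. Yannakakis, On the approximation of maximum satisfiability, *J. Algorithms* **17** (1994), 475–502.
22. Y. Yoshida, Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP, *in* "Proc. 43rd ACM STOC, 2011."
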